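# Rate and Robustness of the Accelerated Gradient Method by Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the trade-off between convergence rate and robustness to gradient noise that Aybat, Fallah, Gürbüzbalaban and Ozdaglar established for Nesterov's accelerated gradient (AG) method. We move a quadratic part of the objective into the linear dynamics and factor those dynamics into two first-order recursions. For quadratic objectives, the exact robustness then follows by back substitution. For smooth strongly convex objectives, the bound is the sum of three one-line estimates, with no matrix inequality or residual quadratic form to check. The proof covers every stepsize and initialization in the original statement and slightly improves both of its constants.

## 1 Introduction

When gradients carry persistent random errors, a constant-stepsize method approaches the optimal value only up to a noise floor. Its parameters determine both the height of this floor and the speed at which it is reached. Aybat, Fallah, Gürbüzbalaban and Ozdaglar [1] quantified this trade-off for AG.

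Their main guarantee [1, Corollary 4.9] concerns a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^d$ and noise of covariance $\sigma^2I_d$. For any stepsize $\alpha\in(0,1/L]$, momentum $\beta=\frac{1-\sqrt{\alpha\mu}}{1+\sqrt{\alpha\mu}}$ and $r=1-\sqrt{\alpha\mu}$, it states that

$$
\mathbb E[f(x_k)-f^*]\le r^k\psi_0+(1-r^k)\,\sigma^2\,\frac{\sqrt\alpha\,d}{2\sqrt\mu}\,(1+\alpha L),\qquad k\ge0, \tag{1}
$$

where $\psi_0=f(x_0)-f^*+\frac1{2\alpha}\|(x_0-x^*)-r(x_{-1}-x^*)\|^2$. They also compute the noise floor exactly for quadratics [1, Proposition 3.7], which shows that the order $\sqrt\alpha$ is correct.

In this paper, both results are derived from one factorization. We begin with quadratics, where it makes the second-moment equations triangular. We then turn to general objectives and write $f-f^*=h+\frac\mu2\|\cdot-x^*\|^2$ with $h$ convex. After factoring, the convex part, the quadratic part and the momentum can each be estimated separately in one line, and the three estimates add up to (1). The value of $\beta$ enters only at the end, as the value that gives a double root. The proof of (1) consists of Lemma 2.2 and Section 4.2. The appendices recover the other general bounds of [1] and are not used in the main text.

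Several proofs of bounds like (1) are known. The original extends the dissipativity argument of Hu and Lessard [7] and imports the solution of a $3\times3$ matrix inequality from [2, Theorem 2.3]. Kulunchakov and Mairal [8] use stochastic estimate sequences. Laborde and Oberman [9, Section 3] expand the classical potential directly and obtain the bound with $2$ in place of $1+\alpha L$.

Without noise, the shortest proofs we know are the potential arguments in [3, Theorem 10.42] and [6, Chapter 4]; a recent version is [10, Lemmas 3.7–3.10]. They express the extrapolated point in the variables of the potential, collect the strong-convexity remainders, and verify that the quadratic form left over has the right sign. That step is absent here. Strong convexity is used once, to say that $h$ is convex, and the only identity needed to match coefficients is the value of a polynomial at $1$.

Some of our ingredients are borrowed. The shifted objective $h$ appears in Cyrus et al. [5] and is developed by Zhou, So and Cheng [14], whose work is the closest to ours. Our momentum recursion and identity (11) are, up to scaling, their Lemma 1. They combine it with the interpolation inequality and a potential containing a gradient norm. Rescaling about the minimizer is used in continuous time by Suh, Roh and Ryu [13]. The variance formula in Section 3 is classical for second-order autoregressions [4], and [11] studies it for general two-step momentum methods. What we believe to be new is the pairing of the rescaled estimate (10) with the averaging estimate (12) through the two roots, which removes the residual computation.

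### 1.1 Preliminaries and Notation

For $0<\mu\le L$, let $S_{\mu,L}(\mathbb R^d)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Its members satisfy

$$
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2. \tag{2}
$$

AG commutes with translations, so **we assume throughout that $x^*=0$ and $f^*=0$.**

The function $h=f-\frac\mu2\|\cdot\|^2$ satisfies (2) with $(0,L-\mu)$ in place of $(\mu,L)$. Subtracting the lower bound at $v$ from the upper bound at $u$ gives

$$
h(u)-h(v)\le\langle\nabla h(y),u-v\rangle+\frac{L-\mu}2\|u-y\|^2. \tag{3}
$$

Since $h$ is convex and $h(0)=0$, we also have

$$
h(tx)\le t\,h(x),\qquad 0\le t\le1. \tag{4}
$$

## 2 The AG Method as Two First-Order Systems

Given $\alpha>0$, $\beta\ge0$ and arbitrary points $x_0,x_{-1}\in\mathbb R^d$, the noisy AG iteration is

$$
y_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=y_k-\alpha\big(\nabla f(y_k)+w_k\big). \tag{5}
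$$

Gradient descent (GD) is the case $\beta=0$. We work under the following condition, which is implied by [1, Assumption 2.1].

**Assumption 2.1.** For some $\sigma>0$ and all $k\ge0$, $\mathbb E[w_k\mid x_k,x_{k-1}]=0$ and $\mathbb E[w_kw_k^\top]=\sigma^2I_d$.

Because $\nabla f$ is Lipschitz, all iterates are square integrable by induction. As in [1], robustness is measured by

$$
\mathcal J=\limsup_{k\to\infty}\sigma^{-2}\,\mathbb E f(x_k).
$$

For $\lambda>0$, the characteristic polynomial of AG on the function $\frac\lambda2\|x\|^2$ is

$$
\chi_\lambda(z)=z^2-(1-\alpha\lambda)\big((1+\beta)z-\beta\big).
$$

Its roots can be used to factor the iteration on any objective.

**Lemma 2.2.** *Write $\chi_\lambda(z)=(z-a)(z-b)$ with $a,b\in\mathbb C$, and set*

$$
p_k=x_k-ax_{k-1},\qquad g_k=\nabla f(y_k)-\lambda y_k+w_k.
$$

*Then $(1-a)(1-b)=\alpha\lambda$, and*

$$
p_{k+1}=bp_k-\alpha g_k,\qquad x_{k+1}=ax_k+p_{k+1}. \tag{6}
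$$

*Proof.* The first claim is $\chi_\lambda(1)=\alpha\lambda$. The second recursion is the definition of $p_{k+1}$. For the first recursion, compare coefficients in $\chi_\lambda$ and use (5):

$$
p_{k+1}-bp_k=x_{k+1}-(a+b)x_k+ab\,x_{k-1}=x_{k+1}-(1-\alpha\lambda)y_k=-\alpha g_k. \tag{7}
$$

∎

## 3 Quadratic Functions

Let $f(x)=\frac12x^\top Qx$, where $Q$ is symmetric with eigenvalues $\lambda_1,\dots,\lambda_d\in[\mu,L]$. An orthogonal change of coordinates preserves Assumption 2.1, so we may take $Q$ diagonal. The spectral radius $\rho$ of the noiseless iteration is then the largest modulus of a root of $\chi_{\lambda_1},\dots,\chi_{\lambda_d}$.

**Proposition 3.1.** *If $\rho<1$, then*

$$
\mathcal J=\sum_{i=1}^d\frac{\alpha\,\big(1+\beta(1-\alpha\lambda_i)\big)}{2\big(1-\beta(1-\alpha\lambda_i)\big)\big(2+2\beta-\alpha\lambda_i(1+2\beta)\big)},
$$

*and $\limsup_k|\mathbb Ef(x_k)-\sigma^2\mathcal J|^{1/k}\le\rho^2$.*

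*Proof.* Fix a coordinate, let $\lambda$ be its eigenvalue, and read (6) in that coordinate, where $g_k=w_k$. Put $U_k=\mathbb E p_k^2$, $W_k=\mathbb E x_kp_k$ and $X_k=\mathbb E x_k^2$, with no complex conjugation. Assumption 2.1 gives $\mathbb E x_kp_{k+1}=bW_k$ and

$$
U_{k+1}=b^2U_k+\alpha^2\sigma^2,\qquad W_{k+1}=abW_k+U_{k+1},\qquad X_{k+1}=a^2X_k+2abW_k+U_{k+1}.
$$

This affine recursion is triangular, and its diagonal entries $b^2,ab,a^2$ have modulus at most $\rho^2$. It therefore converges to its fixed point at asymptotic rate at most $\rho^2$. The fixed point is

$$
U=\frac{\alpha^2\sigma^2}{1-b^2},\qquad W=\frac U{1-ab},\qquad X=\frac{\alpha^2\sigma^2(1+ab)}{(1-ab)(1-a^2)(1-b^2)}. \tag{8}
$$

Here $ab=\chi_\lambda(0)=\beta(1-\alpha\lambda)$, and

$$
(1-a^2)(1-b^2)=\chi_\lambda(1)\chi_\lambda(-1)=\alpha\lambda\big(2+2\beta-\alpha\lambda(1+2\beta)\big).
$$

Summing $\lambda X/(2\sigma^2)$ over the coordinates gives the formula. ∎

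This is [1, Proposition 3.7] on the whole stability region. Setting $\beta=0$ gives the GD formula [1, Proposition 3.2].

## 4 Strongly Convex Functions

### 4.1 Rate and robustness

In this section $f\in S_{\mu,L}(\mathbb R^d)$ and $0<\alpha\le1/L$. Define

$$
\theta=\frac{\alpha(L-\mu)}{1-\alpha\mu}\quad\text{if }L>\mu,\qquad\theta=0\quad\text{if }L=\mu.
$$

Then $0\le\theta\le\alpha L\le1$, since $L-\mu\le L(1-\alpha\mu)$.

**Theorem 4.1.** *Let $s=\sqrt{\alpha\mu}$, $r=1-s$ and $\beta=\frac{1-s}{1+s}$. For all $k\ge0$,*

$$
\mathbb Ef(x_k)\le r^k\Big(f(x_0)+\frac r{2\alpha}\|x_0-rx_{-1}\|^2\Big)+(1-r^k)\,\sigma^2R,\qquad R=\frac{\sqrt\alpha\,d}{2\sqrt\mu}\,(1+\theta).
$$

*In particular, $\mathcal J\le R$.*

Since $r\le1$ and $\theta\le\alpha L$, the theorem implies (1).

### 4.2 Trade-off analysis using the two roots

We apply Lemma 2.2 with $\lambda=\mu$, so that $g_k=\nabla h(y_k)+w_k$. One root will contract the objective value and the other will contract a kinetic energy.

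**Proposition 4.2.** *Suppose that the roots $a,b$ of $\chi_\mu$ lie in $[0,1)$, and let $K_k=\frac b{2\alpha}\|p_k\|^2$. Then*

$$
\mathbb E\big[f(x_{k+1})+K_{k+1}\big]\le\mathbb E\big[a\,f(x_k)+b\,K_k\big]+\frac{\alpha(1+\theta)}2\,\sigma^2d. \tag{9}
$$

*Proof.* We claim that

$$
h(x_{k+1})-a\,h(x_k)\le\langle\nabla h(y_k),p_{k+1}\rangle+\frac{\alpha\theta}2\|g_k\|^2, \tag{10}
$$

$$
\frac1{2\alpha}\big(\|p_{k+1}\|^2-b^2\|p_k\|^2\big)=-\langle g_k,p_{k+1}\rangle-\frac\alpha2\|g_k\|^2, \tag{11}
$$

$$
\frac\mu2\big(\|x_{k+1}\|^2-a\|x_k\|^2\big)\le\frac{1-b}{2\alpha}\|p_{k+1}\|^2. \tag{12}
$$

If $L=\mu$, both sides of (10) vanish. Otherwise $c=1-\alpha\mu$ is positive, and $a\le c$ because $1-c=(1-a)(1-b)$. By (7), $x_{k+1}/c-y_k=-\alpha g_k/c$. So (4), followed by (3) at $y=y_k$, gives (10):

$$
h(x_{k+1})-a\,h(x_k)\le c\Big[h\Big(\frac{x_{k+1}}c\Big)-h\Big(\frac{ax_k}c\Big)\Big]\le\langle\nabla h(y_k),p_{k+1}\rangle+\frac{(L-\mu)\alpha^2}{2c}\|g_k\|^2.
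$$

Identity (11) is the squared norm of $bp_k=p_{k+1}+\alpha g_k$. Inequality (12) is convexity of $\|\cdot\|^2$ at $x_{k+1}=ax_k+(1-a)\frac{p_{k+1}}{1-a}$, together with $\frac\mu{1-a}=\frac{1-b}\alpha$.

Adding (10)–(12) yields

$$
f(x_{k+1})+K_{k+1}\le a\,f(x_k)+b\,K_k-\langle w_k,p_{k+1}\rangle-\frac{\alpha(1-\theta)}2\|g_k\|^2.
$$

Both $p_{k+1}+\alpha w_k$ and $g_k-w_k$ are functions of $(x_k,x_{k-1})$. Hence $-\mathbb E\langle w_k,p_{k+1}\rangle=\alpha\sigma^2d$ and $\mathbb E\|g_k\|^2\ge\sigma^2d$. Since $\theta\le1$, taking expectations gives (9). ∎

*Proof of Theorem 4.1.* Since $1-\alpha\mu=(1-s)(1+s)$ and $1+\beta=\frac2{1+s}$, we have $\chi_\mu(z)=(z-r)^2$. With $a=b=r$ and $E_k=\mathbb E[f(x_k)+K_k]$, inequality (9) reads

$$
E_{k+1}\le rE_k+(1-r)\sigma^2R.
$$

Iterate this and use $K_k\ge0$. ∎

**Remark 4.3.** The proof also explains the choice of momentum. The contraction factor in (9) is $\max\{a,b\}$, and the roots are constrained by $(1-a)(1-b)=\alpha\mu$. GD has $(a,b)=(1-\alpha\mu,0)$. The factor is smallest when $a=b=1-\sqrt{\alpha\mu}$.

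For $s<1$, moving $a$ from $1-s^2$ to $1-s$ along this constraint keeps $b\in[0,a]$ and moves $\beta=ab/(1-s^2)$ continuously from $0$ to $\frac{1-s}{1+s}$. Thus (9) gives linear convergence to a noise floor for every momentum in this range. Linear convergence in this range was proved for noiseless composite problems by Li and Wang [10].

### 4.3 Tightness of the robustness bound

**Corollary 4.4.** *With the parameters of Theorem 4.1,*

$$
\frac{\sqrt\alpha\,d}{8\sqrt\mu}\le\sup_{f\in S_{\mu,L}(\mathbb R^d)}\mathcal J\le\frac{\sqrt\alpha\,d}{2\sqrt\mu}\,(1+\theta).
$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound take $f=\frac\mu2\|\cdot\|^2$. Formula (8) with $a=b=r$ gives

$$
\mathcal J=\frac{\sqrt\alpha\,d}{2\sqrt\mu}\cdot\frac{1+r^2}{(1+r)^3},
$$

and the last fraction is at least $\frac1{2(1+r)}\ge\frac14$. ∎

## 5 Conclusion

Factoring the characteristic polynomial splits AG into two first-order recursions. Factoring at each eigenvalue gives the exact robustness on quadratics. Factoring at $\mu$ gives the rate and robustness bound on all of $S_{\mu,L}(\mathbb R^d)$, because the rest of the objective is convex. The accelerated rate comes from dividing the product $(1-a)(1-b)=\alpha\mu$ evenly between its two factors.

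## References

[1] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. Robust accelerated gradient methods for smooth strongly convex functions. arXiv:1805.10579.

[2] N. S. Aybat, A. Fallah, M. Gürbüzbalaban, A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. arXiv:1901.08022.

[3] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[4] G. E. P. Box, G. M. Jenkins. *Time Series Analysis: Forecasting and Control.* Holden-Day, 1970.

[5] S. Cyrus, B. Hu, B. Van Scoy, L. Lessard. A robust accelerated optimization algorithm for strongly convex functions. arXiv:1710.04753.

[6] A. d'Aspremont, D. Scieur, A. Taylor. Acceleration methods. arXiv:2101.09545.

[7] B. Hu, L. Lessard. Dissipativity theory for Nesterov's accelerated method. ICML, 2017.

[8] A. Kulunchakov, J. Mairal. Estimate sequences for stochastic composite optimization: variance reduction, acceleration, and robustness to noise. arXiv:1901.08788.

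[9] M. Laborde, A. M. Oberman. Nesterov's method with decreasing learning rate leads to accelerated stochastic gradient descent. arXiv:1908.07861.

[10] H. Li, X. Wang. Linear convergence of Nesterov's acceleration for all momentum parameter. arXiv:2611.10205.

[11] H. Mohammadi, M. Razaviyayn, M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920.

[12] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[13] J. J. Suh, G. Roh, E. K. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. ICML, 2022.

[14] K. Zhou, A. M.-C. So, J. Cheng. Boosting first-order methods by shifting objective: new schemes with faster worst-case rates. arXiv:2005.12061.

## Appendix A: Bounds conditional on a matrix inequality

For arbitrary $(\alpha,\beta)$, [1, Proposition 4.6 and Corollary 4.7] bound the error provided that a certain matrix inequality has a solution. We prove these bounds for completeness. The deterministic part follows [1, 7]; the only simplification is that the noise is added at the end. We use the standard inequality [12, Theorem 2.1.12], which for the pair $(y,x^*)$ reads

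$$
\langle\nabla f(y)-\mu y,\ \nabla f(y)-Ly\rangle\le0. \tag{13}
$$

For $\xi=(x,x')\in\mathbb R^{2d}$ and $G\in\mathbb R^d$, put $y=(1+\beta)x-\beta x'$, $\xi^+=(y-\alpha G,\,x)$ and

$$
q(z)=\langle G,z-y\rangle+\frac\mu2\|z-y\|^2+\frac\alpha2(2-\alpha L)\|G\|^2.
$$

Written in terms of quadratic forms, the matrix inequality of [1] says that, for all $\xi$ and $G$,

$$
(\xi^+)^\top P\xi^+-\rho^2\xi^\top P\xi\le2c_0\langle G-\mu y,G-Ly\rangle+c_1\big(\rho^2q(x)+(1-\rho^2)q(0)\big). \tag{14}
$$

**Proposition A.1.** *Let $f\in S_{\mu,L}(\mathbb R^d)$, and suppose that (14) holds with $P\succeq0$, $c_0,c_1\ge0$ and $\rho\in(0,1)$. Let $V(\xi)=\xi^\top P\xi+c_1f(x)$ and $\xi_k=(x_k,x_{k-1})$, and let $P_{11}$ be the leading $d\times d$ block of $P$. Then*

$$
\mathbb EV(\xi_k)\le\rho^{2k}V(\xi_0)+\frac{1-\rho^{2k}}{1-\rho^2}\,\alpha^2\sigma^2\Big(\operatorname{Tr}P_{11}+\frac{c_1Ld}2\Big).
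$$

*Proof.* Take $G=\nabla f(y)$. By (2), $q(z)\le f(z)-f(y-\alpha G)$ for all $z$. So (13) and (14) give $V(\xi^+)\le\rho^2V(\xi)$.

Next, $\xi_{k+1}=\xi_k^+-(\alpha w_k,0)$. Expand the quadratic part of $V$ about $\xi_k^+$ and apply the upper bound in (2) to $f$. The terms linear in $w_k$ have mean zero, so

$$
\mathbb EV(\xi_{k+1})\le\mathbb EV(\xi_k^+)+\alpha^2\sigma^2\big(\operatorname{Tr}P_{11}+c_1Ld/2\big).
$$

Combine the two bounds and iterate. ∎

Suppose further that $P=\tilde P\otimes I_d$ and $c_1>0$. Let $S=\tilde P_{11}-\tilde P_{12}^2/\tilde P_{22}$, or $S=\tilde P_{11}$ if $\tilde P_{22}=0$. Minimizing over $x'$ gives $\xi^\top P\xi\ge S\|x\|^2\ge\frac{2S}Lf(x)$. Dividing the bound of Proposition A.1 by $c_1+2S/L\ge c_1$ yields [1, Corollary 4.7]:

$$
\mathbb Ef(x_k)\le\rho^{2k}\frac{V(\xi_0)}{c_1}+(1-\rho^{2k})\,\sigma^2\,\frac{L\alpha^2d}{2(1-\rho^2)}\cdot\frac{c_1L+2\tilde P_{11}}{c_1L+2S}.
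$$

## Appendix B: Gradient descent

The GD bounds [1, Proposition 4.3 and Corollary 4.4] follow from the usual contraction argument. Inequality (13) is equivalent to $\|\nabla f(x)-\frac{L+\mu}2x\|\le\frac{L-\mu}2\|x\|$. By the triangle inequality,

$$
\|x-\alpha\nabla f(x)\|\le\Big(\Big|1-\alpha\frac{L+\mu}2\Big|+\alpha\frac{L-\mu}2\Big)\|x\|=\rho\|x\|,\qquad\rho=\max\{|1-\alpha\mu|,|1-\alpha L|\}.
$$

For $\beta=0$ and $0<\alpha<2/L$, we have $\rho<1$ and $\mathbb E\|x_{k+1}\|^2\le\rho^2\,\mathbb E\|x_k\|^2+\alpha^2\sigma^2d$. Therefore

$$
\frac2L\,\mathbb Ef(x_k)\le\mathbb E\|x_k\|^2\le\rho^{2k}\|x_0\|^2+\frac{1-\rho^{2k}}{1-\rho^2}\,\alpha^2\sigma^2d.
$$
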